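\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\START}{\mathrm{START}}
\newcommand{\FIRE}{\mathrm{FIRE}}
\newcommand{\correct}{\mathit{correct}}
\newcommand{\occurred}{\overline{\mathit{occurred}}}
\newcommand{\start}{\overline{\mathit{start}}}
\newcommand{\fire}{\overline{\mathit{fire}}}
\newcommand{\all}{\mathit{all}}
\newcommand{\EH}{E^{\Diamond H}}
\newcommand{\CH}{C^{\Diamond H}}

\title{All Fire!\\[4pt]
\large A Short Proof of the Epistemic Conditions for Unforgeability and Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}

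\begin{document}
\maketitle

\begin{abstract}
Fruzsa, Kuznets, and Schmid determined the state of knowledge behind the Unforgeability and Relay conditions of the byzantine primitive Firing Rebels with Relay~(FRR). A correct agent may fire only if it believes both the trigger and the eventual common hope of the trigger, and firing on exactly this belief guarantees the two conditions. We give a shorter proof of this theorem, for all interpreted systems. Once the outer belief operator is cancelled, necessity and sufficiency reduce to the two inclusions between eventual common hope and the fact that all correct agents eventually fire. One of these inclusions also yields their lifting of eventual mutual hope to eventual common hope for FRR with at least $3f+1$ agents, at most $f$ of them faulty, provided that belief in the trigger is stable. The lifting was originally stated without this proviso. A four-agent example shows that it is then false.
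\end{abstract}

\section{Motivation and Background}
\label{sec:intro}

At TARK'21, Fruzsa, Kuznets, and Schmid~\cite{FKS21} asked what an asynchronous agent has to know before it joins an all-or-nothing action, when up to $f$ of the $n$ agents may be byzantine. They posed the question for \emph{Firing Rebels with Relay}~(FRR), a stripped-down form of the broadcast primitive of Srikanth and Toueg~\cite{ST87}. In FRR, agents may observe an event $\START$ and perform an action $\FIRE$. \emph{Unforgeability} forbids a correct agent to fire unless a correct agent has observed $\START$. \emph{Relay} requires all correct agents to fire eventually once one of them has fired. \emph{Correctness} requires the same once $2f+1$ agents believe that a correct agent has observed $\START$.

Their answer uses \emph{eventual common hope} $\CH$, a fault-tolerant version of eventual common knowledge. Write $\start$ for ``a correct agent has observed $\START$.'' Under Unforgeability and Relay, a correct agent that fires must believe $\start\wedge\CH\start$. Conversely, both conditions hold if correct agents fire only with this belief and eventually fire whenever they have it \cite[Theorems~14 and~16]{FKS21}.

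Our proof puts the specification and the epistemic condition into the same form. Write $\fire$ for ``a correct agent has fired'' and $\all$ for ``all correct agents eventually fire.'' Unforgeability and Relay together say
\[
\fire\to\start\wedge\all .
\]
In the epistemic condition the outer belief operator can be cancelled, which leaves
\[
\fire\to\start\wedge\CH\start .
\]
It only remains to compare $\all$ with $\CH\start$.

\medskip
\noindent\textbf{Related work:}
Halpern and Moses~\cite{HM90} introduced eventual common knowledge and showed it to be necessary for eventually coordinated attack. The induction rule that we use, and the idea of taking the joint action itself as its invariant, go back to their treatment of coordinated attack. Fagin, Halpern, Moses, and Vardi~\cite{FHMV99} relate variants of common knowledge to coordinated ensembles of local events; see also \cite[Section~7.1.2]{Gon12} for the eventual case. Gonczarowski and Moses \cite[Theorem~4.6]{GM13} characterize timely common knowledge of a fact as the greatest coordinated ensemble that implies it. These results concern knowledge, but they are the models for the present argument.

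Belief relative to one's own correctness comes from~\cite{MS93}. Hope and the underlying byzantine framework are studied in \cite{KPSF19,DFK22,Fru24}, and the stability of beliefs in~\cite{SS23}. The closest work is~\cite{FKS21} itself, whose proof is the simplest earlier one known to us. (We have not compared our argument with the text of the dissertation~\cite{Fru24}.)

\medskip
\noindent\textbf{Detailed contributions:}
We prove Theorems~14 and~16 of~\cite{FKS21} with no added hypothesis, from one cancellation lemma, one use of the induction rule, and one unfolding of the fixed point. The original proof is not long, and Remark~\ref{rem:compare} says which of its steps we keep and which disappear. Our proof also shows that, under their sufficient condition, $\CH\start$ is equivalent to $\all$, a formula without epistemic operators.

The Lifting Lemma of~\cite{FKS21}, for systems with Correctness and $n\ge 3f+1$, then needs no induction of its own. Here we assume that belief in $\start$ is stable. The original proof relies on this too, although the statement omits it, and we show that the statement is false without it.

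\medskip
\noindent\textbf{Paper organization:}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:FRR} contains the specification, the complete proof of the main theorem, and its corollaries. Section~\ref{sec:conclusions} concludes. The Appendix proves two statements about stability, neither of which is needed for the main theorem.

\section{Preliminaries}
\label{sec:model}

We work in the model of~\cite{FKS21} and recall the features that we use. The set of agents is $\agents=\{1,\dots,n\}$. An \emph{interpreted system}~$I$ is a set of runs with a valuation of the atomic propositions. A \emph{point} $(r,t)$ consists of a run of~$I$ and a time $t\in\mathbb{N}$.

The \emph{local history} $r_i(t)$ consists of agent~$i$'s initial state and a list of entries recording the actions and events it has perceived. Each round appends at most one entry, and none is erased. This gives \emph{perfect recall}: if $r_i(u)=r'_i(u')$ and $t'\le u'$, then $r_i(t)=r'_i(t')$ for some $t\le u$.

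The atom $\correct_i$ holds as long as $i$ has suffered no fault. At most $f$ agents become faulty in a run. The atom $\occurred_i(o)$ holds when $i$'s history contains an accurate record of the action or event~$o$. All records of a correct agent are accurate.

At $(r,t)$, the formula $K_i\varphi$ holds if $\varphi$ holds at every point where $i$ has history $r_i(t)$. The formula $\Diamond\varphi$ holds if $\varphi$ holds at $(r,u)$ for some $u\ge t$, and $Y\varphi$ holds if $t>0$ and $\varphi$ holds at $(r,t-1)$. A formula is \emph{stable} if, in every run, it stays true once it is true.

We identify a formula with the set of points at which it holds, and apply the operators to arbitrary sets of points. Thus
\[
\varphi\subseteq\psi \qquad\text{means}\qquad I\models\varphi\to\psi .
\]
\emph{Belief}, \emph{hope}, and \emph{eventual mutual hope} are the monotone operators
\[
B_i\varphi:=K_i(\correct_i\to\varphi),\qquad
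H_i\varphi:=\correct_i\to B_i\varphi,\qquad
\EH\varphi:=\bigwedge_{j\in\agents}\Diamond H_j\varphi .
\]
By the Knaster--Tarski theorem~\cite{Tar55}, a monotone map $\Phi$ on the subsets of a set has a greatest fixed point, which contains every $X$ with $X\subseteq\Phi(X)$. \emph{Eventual common hope} $\CH\varphi$ is defined as the greatest fixed point of $X\mapsto\EH(\varphi\wedge X)$. Hence
\begin{gather}
\CH\varphi=\EH(\varphi\wedge\CH\varphi),\label{eq:fix}\\
X\subseteq\EH(\varphi\wedge X)\quad\text{implies}\quad X\subseteq\CH\varphi.\label{eq:ind}
\end{gather}
We call \eqref{eq:ind} the \emph{induction rule}.

\section{The Firing Rebels Problem}
\label{sec:FRR}

\subsection{Modeling}

The following specification is that of \cite[Definitions~3 and~4]{FKS21}. We have only given a name to the common conclusion of Correctness and Relay.

\begin{definition}[Firing Rebels with Relay]
Let
\begin{align*}
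\start_i&:=Y\occurred_i(\START)\wedge\correct_i, & \start&:=\bigvee\nolimits_{j\in\agents}\start_j,\\
\fire_i&:=\occurred_i(\FIRE)\wedge\correct_i, & \fire&:=\bigvee\nolimits_{j\in\agents}\fire_j,
\end{align*}
and
\[
\all:=\bigwedge\nolimits_{j\in\agents}\Diamond(\correct_j\to\fire_j).
\]
An interpreted system is \emph{consistent with FRR} if it satisfies:
\begin{itemize}
\item[(C)] \emph{Correctness}: $\bigwedge_{j\in G}B_j\start\subseteq\all$ for every set $G$ of $2f+1$ agents;
\item[(U)] \emph{Unforgeability}: $\fire\subseteq\start$;
\item[(R)] \emph{Relay}: $\fire\subseteq\all$.
\end{itemize}
\end{definition}

\subsection{Necessary and Sufficient Level of Knowledge}

The only lemma we need is the Knowledge of Preconditions Principle~\cite{Mos15} for belief, together with its converse.

\begin{lemma}[Cancelling belief]
\label{lem:cancel}
In every interpreted system, for every agent~$i$ and every set $X$ of points,
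\[
\fire_i\subseteq B_iX\qquad\text{if and only if}\qquad\fire_i\subseteq X .
\]
\end{lemma}

\begin{proof}
The left side says that $X$ contains every point where $i$ is correct and has the same history as at some point of $\fire_i$. These points make up exactly $\fire_i$, because $\fire_i$ holds just when $i$ is correct and its history records $\FIRE$.
\end{proof}

We name the two halves of the firing rule of~\cite{FKS21}. The first says when an agent may fire, and the second when it must:
\begin{align}
\fire_i&\subseteq B_i(\start\wedge\CH\start)&&\text{for all }i\in\agents,\tag{May}\label{eq:may}\\
B_i(\start\wedge\CH\start)&\subseteq\Diamond(\correct_i\to\fire_i)&&\text{for all }i\in\agents.\tag{Must}\label{eq:must}
\end{align}
Part~2 of the next theorem contains Theorem~14 of~\cite{FKS21}. Parts~1 and~3 contain the two parts of their Theorem~16.

\begin{theorem}[Necessary and sufficient conditions for (U) and (R)]
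\label{thm:main}
In every interpreted system:
\begin{enumerate}
\item \textup{(U)} holds if and only if $\fire_i\subseteq B_i\start$ for all $i\in\agents$.
\item \textup{(U)} and \textup{(R)} together imply $\all\subseteq\CH\start$ and \eqref{eq:may}.
\item \eqref{eq:may} and \eqref{eq:must} together imply $\CH\start\subseteq\all$, \textup{(U)}, and \textup{(R)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part~1 is Lemma~\ref{lem:cancel} with $X=\start$. By the same lemma, \eqref{eq:may} says $\fire\subseteq\start\wedge\CH\start$, while (U) and (R) say $\fire\subseteq\start\wedge\all$. So in parts~2 and~3 it suffices to prove the stated inclusion.

For part~2, the lemma turns $\fire\subseteq\start\wedge\all$ into $\fire_j\subseteq B_j(\start\wedge\all)$ for all~$j$. Substituting this into the definition of $\all$ gives $\all\subseteq\EH(\start\wedge\all)$. Hence $\all\subseteq\CH\start$ by~\eqref{eq:ind}.

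For part~3, consider a point of $\CH\start$. By~\eqref{eq:fix}, each agent eventually is faulty or believes $\start\wedge\CH\start$. In the latter case, by~\eqref{eq:must}, it eventually is faulty or has fired. Hence the point lies in $\all$.
\end{proof}

This completes the proof of the main theorem. The two inclusions also identify the systems that follow the firing rule.

\begin{corollary}[Converse of the sufficient condition]
\label{cor:converse}
An interpreted system satisfies \eqref{eq:may} and \eqref{eq:must} if and only if it satisfies \textup{(U)}, \textup{(R)}, and $\CH\start=\all$.
\end{corollary}

\begin{proof}
Given Theorem~\ref{thm:main}, we only need to derive \eqref{eq:must} from $\CH\start=\all$. At a point of $B_i(\start\wedge\all)$, either $i$ is faulty or $\all$ holds. Each alternative implies $\Diamond(\correct_i\to\fire_i)$.
\end{proof}

\subsection{Lifting Mutual Hope to Common Hope}

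With Correctness, enough agents, and stable beliefs, eventual mutual hope lies between the two sets just compared.

\begin{corollary}[Lifting]
\label{cor:lift}
Suppose that an interpreted system satisfies \textup{(C)}, that $n\ge3f+1$, and that $B_j\start$ is stable for every agent~$j$. Then the following are equivalent:
\begin{itemize}
\item[\textup{(a)}] \eqref{eq:may};
\item[\textup{(b)}] $\fire_i\subseteq B_i(\start\wedge\EH\start)$ for all $i\in\agents$;
\item[\textup{(c)}] \textup{(U)} and \textup{(R)}.
\end{itemize}
When they hold, $\CH\start=\EH\start=\all$.
\end{corollary}

\begin{proof}
We first show that
\begin{equation}
\label{eq:chain}
\CH\start\subseteq\EH\start\subseteq\all .
\end{equation}
The first inclusion follows from~\eqref{eq:fix} by monotonicity. For the second, take a point of $\EH\start$ and $2f+1$ agents that never fail in its run. Each of them eventually believes $\start$, so by stability they eventually do so simultaneously. By~(C), $\all$ holds at that time, and therefore also at the given point.

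By Lemma~\ref{lem:cancel}, conditions (a), (b), and (c) say $\fire\subseteq\start\wedge X$ for the three successive terms $X$ of~\eqref{eq:chain}. Thus (a) implies (b), and (b) implies (c). By Theorem~\ref{thm:main}, (c) implies (a) and also $\all\subseteq\CH\start$, which makes the three terms equal.
\end{proof}

\begin{remark}[Comparison with the original proofs]
\label{rem:compare}
Three ingredients are taken from~\cite{FKS21}. Lemma~\ref{lem:cancel} merges the firing part of their Lemma~6 with the truth of a correct agent's beliefs. The unfolding in part~3 of Theorem~\ref{thm:main} is the core of their sufficiency argument. The count of $2f+1$ correct agents in Corollary~\ref{cor:lift} is theirs.

The savings come from cancelling belief first and from choosing $\all$ as the invariant. For necessity, \cite{FKS21} establishes eventual common hope of an auxiliary formula, $\fire$. It transfers this to $\start$ by monotonicity of greatest fixed points in a parameter, puts the result under~$B_i$, and combines it with a separately derived belief in $\start$. We need no auxiliary common hope, no comparison of fixed points, and no separate treatment of the conjuncts.

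For lifting, \cite{FKS21} runs a second induction, with invariant $\EH\start$. To apply it to FRR, it uses a second necessity theorem, proved separately (Lemma~9 and Theorem~10 there). Both steps disappear, because our invariant $\all$ is already the conclusion of~(C). Their Theorem~10 follows from \eqref{eq:may} and the first inclusion in~\eqref{eq:chain}, which holds in every system.
\end{remark}

Lemma~26 and Corollary~27 of~\cite{FKS21} assert $\EH\start\subseteq\CH\start$ under (b) and under (c), respectively, assuming (C) and $n\ge3f+1$ but not stability. Corollary~\ref{cor:lift} therefore has one hypothesis more than these statements. Their proof obtains the stability of $B_j\start$ from the assertion that $\correct_j\to\start$ is stable. However, $\start$ becomes false if the only agent that has observed $\START$ fails, and the gap cannot be closed without some further assumption. (The example is in the Appendix.)

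\begin{proposition}[Lifting can fail without stability]
\label{prop:counter}
There is an interpreted system with $n=4$ and $f=1$ that is consistent with FRR and satisfies condition~\textup{(b)} of Corollary~\ref{cor:lift}, but in which $\EH\start\not\subseteq\CH\start$.
\end{proposition}

The next lemma, also proved in the Appendix, shows that Corollary~\ref{cor:lift} covers every system in which that assertion of~\cite{FKS21} is true. It also covers systems in which any fault could have happened earlier without being noticed. This second condition is modeled on the invisible $\mathit{fail}$ events of~\cite{KPSF19}.

\begin{lemma}[Sufficient conditions for stability]
\label{lem:stable}
The formula $B_j\start$ is stable in an interpreted system if either
\begin{itemize}
\item[\textup{(i)}] $\correct_j\to\start$ is stable, or
\item[\textup{(ii)}] for every run $r$ and all times $0<t<u$, some point has the same local histories as $(r,t)$ and the same faulty agents as $(r,u)$.
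\end{itemize}
\end{lemma}

\section{Conclusions and Future Work}
\label{sec:conclusions}

The necessary and sufficient conditions of~\cite{FKS21} come down to comparing eventual common hope of $\start$ with the fact that all correct agents eventually fire. Unforgeability and Relay give one inclusion, and the firing rule gives the other. Under Correctness, with $n\ge3f+1$ and stable belief in $\start$, eventual mutual hope lies between the two, so lifting follows as well. We have not determined exactly which environment protocols in the framework of~\cite{KPSF19} make this belief stable.

\begin{thebibliography}{99}

\bibitem{DFK22}
H.~van Ditmarsch, K.~Fruzsa, and R.~Kuznets.
A new hope.
In \emph{Advances in Modal Logic}, volume~14, 2022.

\bibitem{FHMV99}
R.~Fagin, J.~Y. Halpern, Y.~Moses, and M.~Y. Vardi.
Common knowledge revisited.
\emph{Annals of Pure and Applied Logic} 96:89--105, 1999. arXiv:cs/9809003.

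\bibitem{Fru24}
K.~Fruzsa.
\emph{Agents' Knowledge and Its Limits in Byzantine Fault-Tolerant Distributed Systems}.
Dissertation, TU Wien, 2024. doi:10.34726/hss.2024.124621.

\bibitem{FKS21}
K.~Fruzsa, R.~Kuznets, and U.~Schmid.
Fire!
In \emph{TARK 2021}. arXiv:2106.11499.

\bibitem{Gon12}
Y.~A. Gonczarowski.
\emph{Timely Coordination in a Multi-Agent System}.
2012. arXiv:1206.2032.

\bibitem{GM13}
Y.~A. Gonczarowski and Y.~Moses.
Timely common knowledge.
In \emph{TARK 2013}. arXiv:1310.6414.

\bibitem{HM90}
J.~Y. Halpern and Y.~Moses.
Knowledge and common knowledge in a distributed environment.
\emph{Journal of the ACM} 37(3):549--587, 1990.

\bibitem{KPSF19}
R.~Kuznets, L.~Prosperi, U.~Schmid, and K.~Fruzsa.
Causality and epistemic reasoning in byzantine multi-agent systems.
In \emph{TARK 2019}. arXiv:1907.09112.

\bibitem{Mos15}
Y.~Moses.
Relating knowledge and coordinated action: the Knowledge of Preconditions Principle.
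In \emph{TARK 2015}, EPTCS 215.

\bibitem{MS93}
Y.~Moses and Y.~Shoham.
Belief as defeasible knowledge.
\emph{Artificial Intelligence} 64(2):299--321, 1993.

\bibitem{SS23}
T.~Schl\"ogl and U.~Schmid.
A sufficient condition for gaining belief in byzantine fault-tolerant distributed systems.
2023. arXiv:2304.00389.

\bibitem{ST87}
T.~K. Srikanth and S.~Toueg.
Optimal clock synchronization.
\emph{Journal of the ACM} 34(3):626--645, 1987.

\bibitem{Tar55}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics} 5(2):285--309, 1955.

\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
The environment follows a fixed schedule and the agents perform no actions. The system thus has a single run, whose points we identify with times. Only agent~4 observes $\START$, and the record appears at time~1. Agent~4 is correct up to time~4 and faulty from time~5 on. The other agents are always correct. Hence
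\[
\start=\{2,3,4\}.
\]
Up to time~5, the history of agent $j\in\{1,2,3\}$ gains an entry exactly at times $j+1$ and $j+2$, through events unrelated to $\START$. After time~5 the agents may be woken in any fixed pattern.

For $j\in\{1,2,3\}$, the history at time $j+1$ occurs at no other time. Each of $j$'s other histories occurs at time~0 or at some time $t\ge5$, where $\start$ is false. Therefore
\[
B_j\start=\{j+1\}\qquad\text{for }j=1,2,3 .
\]
No three agents believe $\start$ at the same time, so (C) holds vacuously. Nobody fires, so (U), (R), and (b) hold vacuously too.

Since agent~4 eventually fails, $\EH\start=\{0,1,2\}$. By~\eqref{eq:fix}, $\CH\start\subseteq\EH\start$, so $\CH\start$ is false at time~3. That is the only time at which the always correct agent~2 believes $\start$. Thus agent~2 never believes $\start\wedge\CH\start$, and \eqref{eq:fix} gives $\CH\start=\varnothing$.
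\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Case~(i) is the usual perfect-recall argument, as in \cite{FKS21} and \cite[Lemma~3.5]{SS23}. We treat both cases together.

Let $B_j\start$ hold at $(r',t')$, and let $u'\ge t'$. Take any point $(r,u)$ at which $j$ is correct and $r_j(u)=r'_j(u')$. We must show that $\start$ holds at $(r,u)$. By perfect recall, $r_j(t)=r'_j(t')$ for some $t\le u$. Agent~$j$ is also correct at $(r,t)$, so $\start$ holds there. This settles case~(i), as well as the case $t=u$.

Now assume (ii) and $t<u$. We have $t>0$, because $\start$ is false at time~0. Let $p$ be a point with the histories of $(r,t)$ and the faulty agents of $(r,u)$. At $p$, agent~$j$ is correct and has history $r'_j(t')$, so $\start_k$ holds at $p$ for some agent~$k$. It follows that $k$ is correct at $(r,u)$ and that $r_k(t)$ records $\START$. The record is still in $r_k(u-1)$, and it is accurate because $k$ is correct. Hence $\start_k$ holds at $(r,u)$.
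\end{proof}

\end{document}
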